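# The Laws of Conjunction and Disjunction That Can Be Added to Apt's Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apt's denotational semantics executes first-order formulas as programs. It is sound, but of two equivalent formulas one may yield an answer and the other an error. We determine how far this defect can be repaired for laws built from conjunction and disjunction. We consider the sound semantics that report no new errors and keep the laws by which Apt's semantics multiplies a formula out into a disjunction.

Over the integers, a computable semantics of this kind can obey a set of laws if and only if they hold both classically and in the max-plus algebra $(\mathbb N,\max,+)$. So conjunction can be made commutative, but not idempotent. If the semantics has to be denotational and uniform in the interpretation, the limit is given by a four-element algebra. Here conjunction can be made idempotent, but not commutative. This second classification is for relational languages with a relation symbol of positive arity and finitely many, but at least two, constants.

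## 1 Introduction

### Background

In the *formulas as programs* approach of Apt and Bezem [AB99], executing a formula means searching for values that satisfy it. Apt [Apt00] gave this approach a denotational semantics. A formula maps a substitution to a set of substitutions, possibly accompanied by *error*, which records that some part of the formula could not be evaluated. The semantics is sound, and one algorithm computes it over all interpretations.

A programmer who reads formulas declaratively would like to rewrite them by the laws of logic. This is only partly possible. For example, $x=0\wedge x<1$ succeeds, while $x<1\wedge x=0$ ends in an error.

### Laws of Programs

Apt and Vermeulen [AV02] point out this failure of commutativity, and generalize the semantics by a constraint store in which atoms can wait. Vermeulen studied search in that framework [Ver03] and an axiomatization of the semantics [Ver04]. The laws obeyed by other fixed evaluation strategies were investigated by Seres, Spivey and Hoare [SSH99] for logic programs, and by Bergstra, Ponse and Staudt [BPS10] for short-circuit connectives.

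These works start from a particular semantics or family of semantics. We ask which laws *any* improvement of Apt's semantics can obey. We know of no earlier classification of this kind.

### Rationale for This Paper

By an *improvement* we mean a sound semantics that reports an error only where Apt's does, and that keeps certain *structural laws* of Apt's semantics. These are the laws used to multiply a formula out into a disjunction. We prove two pairs of matching upper and lower bounds for equations built from $\wedge$ and $\vee$.

Theorem 1 concerns computable improvements over the integers, denotational or not. Read $\vee$ as $\max$ and $\wedge$ as $+$. A classically valid law can be added exactly when it then holds for the natural numbers, and all such laws can be added at once. Any other classically valid law forces the semantics to solve Hilbert's tenth problem.

Theorem 2 concerns improvements that are uniform and denotational, over the relational languages named in the abstract. Here a law can be added exactly when Apt's semantics already satisfies its instances built from four particular sentences.

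The two limits are incomparable:

| Law | Can be added in Theorem 1 | Can be added in Theorem 2 |
|---|---|---|
| $p\wedge q=q\wedge p$ | yes | no |
| $p\wedge p=p$ | no | yes |
| $p\vee(p\wedge q)=p$ | no | no |
| $p\vee(q\wedge r)=(p\vee q)\wedge(p\vee r)$ | no | no |
| $(p\vee q)\wedge(p\vee q)=(p\wedge p)\vee(q\wedge q)$ | yes | yes |

Section 2 explains the two obstacles informally, and Section 3 contains the definitions. The theorems are proved in Sections 4 and 5. Section 6 lists what remains open.

## 2 Two Obstacles

Consider the formula
$$\Phi:=(u_1=0)\vee(u_2=u_1+1)\vee(u_3=u_2+1).$$
An execution of $\Phi$ performs one assignment, while an execution of $\Phi\wedge\Phi\wedge\Phi$ can perform all three. A semantics with an idempotent conjunction must treat these formulas alike. Moreover, under existential quantifiers, disjuncts that differ only in the names of their variables can be merged. So a fixed sentence can stand for arbitrarily long chains of assignments, and hence for an unbounded search. The max-plus algebra enters because it measures the length of the longest execution path.

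Commutativity does not lengthen execution paths, and its obstacle is different. Suppose that $A$ assigns a value to $x$, that $B$ needs $x$ and assigns a value to $y$, and that $K$ needs $y$. To evaluate $(A\wedge K)\wedge B$ we have to remember the assignment made inside $A\wedge K$. But if the outcome of $A\wedge K$ is just *error*, then a denotational semantics has lost it. A proof must also exclude that this information is hidden in the outcomes of $A\wedge K$ on other inputs. We shall do so by choosing $K$ so that all these outcomes are forced.

## 3 Semantics and Laws

Formulas are built from atoms, including equations, by $\wedge,\vee,\neg$ and $\exists$. We identify formulas that differ only in the names of bound variables.

We first recall the semantics of [Apt00]. Fix an interpretation $\mathcal I$. Terms may contain domain elements, and ground subterms are always replaced by their values. A *state* is a substitution of such terms for finitely many variables. The empty state is $\varepsilon$, and $\theta\gamma$ denotes composition. The outcome $[\![\phi]\!](\theta)$ is defined as follows.

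- For $s=t$, it is $\{\theta\{s\theta/t\theta\}\}$ if $s\theta$ is a variable not occurring in $t\theta$. It is $\{\theta\{t\theta/s\theta\}\}$ if $t\theta$ is a variable not occurring in the non-variable $s\theta$. It is $\{\theta\}$ if $s\theta$ and $t\theta$ are identical, $\emptyset$ if they are distinct elements, and $\{error\}$ otherwise.
- For any other atom $A$, it is $\{\theta\}$, $\emptyset$ or $\{error\}$ according as $A\theta$ is ground and true, ground and false, or not ground.
- For $\phi\vee\psi$, it is $[\![\phi]\!](\theta)\cup[\![\psi]\!](\theta)$.
- For $\phi\wedge\psi$, it is the union of the sets $[\![\psi]\!](e)$ with $e\in[\![\phi]\!](\theta)$, where $[\![\psi]\!](error)=\{error\}$.
- For $\neg\phi$, it is $\{\theta\}$ if $[\![\phi]\!](\theta)=\emptyset$, it is $\emptyset$ if $\theta\in[\![\phi]\!](\theta)$, and it is $\{error\}$ otherwise.
- For $\exists x\,\phi$, it is $[\![\phi\{x/y\}]\!](\theta)$ with the binding of $y$ removed from every state. Here $y$ is a fresh variable, whose choice is disregarded.

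In general, a *semantics* $M$ over $\mathcal I$ assigns to each formula $\phi$ and state $\theta$ a finite set $M(\phi)(\theta)$. It consists of *answers* $\theta\gamma_1,\dots,\theta\gamma_k$ and possibly *error*. If it is empty, we say that $\phi$ *fails* at $\theta$. We write $\langle\gamma\rangle$ for the conjunction of the equations $x=x\gamma$, with $x$ in the domain of $\gamma$. The semantics is *sound* if always

- $\mathcal I\models\phi\theta\gamma_i$ for each $i$, and
- if $error\notin M(\phi)(\theta)$, then $\mathcal I\models\phi\theta\to\bigvee_i\exists\mathbf y_i\langle\gamma_i\rangle$, where $\mathbf y_i$ lists the fresh variables of $\gamma_i$.

The converse of the last implication follows from the first condition. The Soundness Theorem of [Apt00] shows that $[\![\cdot]\!]$ is sound. (Its statement mentions only variables in the range of $\gamma_i$. A fresh variable can also remain in the domain, and the proof given there quantifies it as well.)

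**Definition 1.** A *law* is an equation $\ell=r$ between expressions built from letters by $\wedge$ and $\vee$. It is *classical* if it holds in the two-element lattice. It is *tropical* if it holds in $\mathbb N$ with $\vee$ read as $\max$ and $\wedge$ as $+$.

The *structural laws* are the following equations, the last two of which also involve a quantifier:

- associativity of $\wedge$, and associativity, commutativity and idempotence of $\vee$;
- $p\wedge(q\vee q')=(p\wedge q)\vee(p\wedge q')$ and $(q\vee q')\wedge p=(q\wedge p)\vee(q'\wedge p)$;
- $\exists x(\phi\vee\psi)=\exists x\phi\vee\exists x\psi$, and $\exists x\phi=\phi$ if $x$ is not free in $\phi$.

A semantics $M$ *obeys* such an equation if rewriting a subformula of $\phi$ by an instance of it never changes $M(\phi)$. □

We write $\phi\equiv\psi$ if $\phi$ can be rewritten to $\psi$ by the structural laws, and $\phi\equiv_{\mathcal E}\psi$ if the laws in a set $\mathcal E$ may be used as well.

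**Definition 2.**

- An *improvement* is a sound semantics $M$ that obeys the structural laws and has $error\in M(\phi)(\theta)$ only if $error\in[\![\phi]\!](\theta)$.
- $M$ is *denotational* if the relation $M(\phi)=M(\psi)$ is a congruence for $\wedge,\vee,\neg$ and each $\exists x$.
- A family of semantics $M_{\mathcal I}$, one for each interpretation of a language, is *uniform* if it is computed by one terminating algorithm with the following access to $\mathcal I$. The algorithm obtains elements only from $\theta$, from constants and by applying functions. It inspects them only by testing relations and equality. □

The clauses above show directly that $[\![\cdot]\!]$ obeys the structural laws, so it is itself a uniform improvement. We shall use the following observations repeatedly.

**Note 1.** Let $M$ be an improvement.

1. If $\phi\theta$ is unsatisfiable in $\mathcal I$, then $M(\phi)(\theta)\subseteq\{error\}$. If $M(\phi)(\theta)=\emptyset$, then $\phi\theta$ is unsatisfiable in $\mathcal I$.
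2. If $[\![\phi]\!](\theta)=\emptyset$, then $M(\phi)(\theta)=\emptyset$.
3. Every law obeyed by $M$ is classical.
4. If $M$ is uniform, $\mathcal I$ is a substructure of $\mathcal I'$ and $\theta$ is a state over $\mathcal I$, then $M_{\mathcal I}(\phi)(\theta)=M_{\mathcal I'}(\phi)(\theta)$.

**Proof.** Item 1 follows from soundness, and item 2 from item 1 and the absence of new errors. For item 3, put $\top:=\exists x(x=x)$. A non-classical law has an instance, built from $\top$ and $\neg\top$, of which one side fails under $[\![\cdot]\!]$ and the other is true. This contradicts items 1 and 2. For item 4, the algorithm has the same run in both interpretations. □

## 4 The Limit for Computable Semantics

Let $Int$ be the integers with $+$, $-$, $\cdot$ and a constant for each integer, as in [Apt00].

**Theorem 1 (Computable Improvements).** *For a set $\mathcal E$ of laws the following are equivalent.*

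*(i) Some computable improvement over $Int$ obeys $\mathcal E$.*

*(ii) Every law in $\mathcal E$ is classical and tropical.*

*(iii) For every language, some uniform improvement obeys $\mathcal E$.*

Clearly (iii) implies (i). We prove the other two implications in turn.

### The Lower Bound

Let $\Phi^k$ be the conjunction of $k$ copies of $\Phi$, and let $\Phi^{\le k}:=\Phi^1\vee\dots\vee\Phi^k$. The next lemma says that a non-tropical law makes these disjunctions stabilize. This is the condition known for semirings as stability, see e.g. [ANPSW22].

**Lemma 1.** *If $\mathcal E$ contains a non-tropical law, then there is $m\ge1$ such that $\Phi^{\le k}\equiv_{\mathcal E}\Phi^{\le m}$ for all formulas $\Phi$ and all $k\ge m$.*

**Proof.** Let $\ell=r$ be the law. By symmetry we may assume that $\ell(\mathbf n)<r(\mathbf n)$ for some assignment $\mathbf n=(n_p)$ of natural numbers to the letters. Both sides are maxima of linear forms, so the inequality persists if every $n_p$ is replaced by $cn_p+1$ for a large $c$. Thus we may assume that all $n_p\ge1$.

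Substitute $\Phi^{n_p}$ for each letter $p$ and multiply out. This gives
$$\bigvee_{i\in I}\Phi^i\equiv_{\mathcal E}\bigvee_{j\in J}\Phi^j,$$
where $\max I=\ell(\mathbf n)$ and $\max J=r(\mathbf n)$. Put $m:=r(\mathbf n)-1$. Adding the disjunct $\Phi^{\le m}$ to both sides yields $\Phi^{\le m}\equiv_{\mathcal E}\Phi^{\le m+1}$. The claim follows by induction, because $\Phi^{\le k+1}\equiv\Phi\vee(\Phi^{\le k}\wedge\Phi)$. □

**Proof that (i) implies (ii).** Let $M$ be an improvement over $Int$ that obeys $\mathcal E$. The laws in $\mathcal E$ are classical by Note 1. Suppose that one of them is not tropical, and take $m$ from Lemma 1. We show that $M$ is not computable.

Let $\delta$ be a polynomial equation in the variables $z_1,\dots,z_d$. Let $\Phi_N$ be the disjunction of all equations
$$u_i=0,\qquad u_i=u_j+1,\qquad u_i=u_j-1,\qquad z_l=u_i$$
with $i,j\in[1..N]$ and $l\in[1..d]$. Put
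$$\sigma_{N,k}:=\exists z_1\dots\exists z_d\,\exists u_1\dots\exists u_N\,(\Phi_N^{\le k}\wedge\delta),\qquad \sigma:=\sigma_{2m,m}.$$

First we show that
$$\sigma_{N,k}\equiv_{\mathcal E}\sigma\quad\text{for all }N\ge2m\text{ and }k\ge m.\tag{1}$$
By Lemma 1, $\sigma_{N,k}\equiv_{\mathcal E}\sigma_{N,m}$. The structural laws turn $\sigma_{N,m}$ into the disjunction of all sentences
$$\exists\mathbf z\,\exists\mathbf u\,(e_1\wedge\dots\wedge e_j\wedge\delta),$$
where $1\le j\le m$ and the $e_i$ are disjuncts of $\Phi_N$. At most $2m$ of the variables $\mathbf u$ occur in $e_1,\dots,e_j$. Delete the quantifiers over the others, and rename the remaining ones, in order, to $u_1,u_2,\dots$. The resulting set of sentences is the same for all $N\ge2m$. So $\sigma_{N,m}\equiv\sigma$, and (1) follows.

Next we show that
$$M(\neg\sigma)(\varepsilon)=\emptyset\quad\text{iff}\quad\delta\text{ has an integer solution.}\tag{2}$$
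If $\neg\sigma$ fails, then $\sigma$ is true by Note 1, so $\delta$ has a solution.

Conversely, suppose that $\delta$ has a solution in $[-n..n]^d$. Take $N\ge\max(2m,2n+1)$ and $k\ge\max(m,2n+1+d)$. Some sequence of $2n+1+d$ disjuncts of $\Phi_N$ first assigns $0,1,\dots,n,-1,\dots,-n$ to $u_1,\dots,u_{2n+1}$, and then assigns the solution to $\mathbf z$. In the resulting state $\delta$ succeeds, after which the quantifiers remove all bindings. Hence $\varepsilon\in[\![\sigma_{N,k}]\!](\varepsilon)$, and so $[\![\neg\sigma_{N,k}]\!](\varepsilon)=\emptyset$. By Note 1 and (1), $M(\neg\sigma)(\varepsilon)=\emptyset$.

The sentence $\sigma$ is computable from $\delta$, and solvability of polynomial equations in the integers is undecidable [Mat70]. So by (2), $M$ is not computable. □

The argument uses an essential feature of Apt's negation: $\neg\phi$ fails as soon as $\phi$ returns its input state, even if another branch of $\phi$ ends in an error.

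### The Upper Bound

We shall construct a decidable congruence that contains all permitted laws and has, up to $\equiv$, finite classes. The new semantics will run Apt's semantics on a whole class.

The first ingredient adapts to nested negations the homomorphism test for unions of conjunctive queries, due to Chandra and Merlin [CM77] and Sagiv and Yannakakis [SY80].

**Lemma 2.** *There is a decidable congruence $\sim$ on formulas that implies logical equivalence and contains all instances of the structural and the classical laws.*

**Proof.** By a *literal* we mean an atom or any formula that begins with $\neg$. A *clause* is an expression $\exists U\,\Gamma$, where $U$ is a finite set of bound variables and $\Gamma$ is a finite set of literals, read conjunctively. Each formula is equivalent to the disjunction of its clauses, which are defined as follows.

- A literal $\lambda$ has the single clause $\exists\emptyset\,\{\lambda\}$.
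- The clauses of $\phi\vee\psi$ are those of $\phi$ and those of $\psi$.
- The clauses of $\phi\wedge\psi$ are $\exists(U\cup V)(\Gamma\cup\Delta)$, for clauses $\exists U\,\Gamma$ of $\phi$ and $\exists V\Delta$ of $\psi$.
- The clauses of $\exists x\phi$ are $\exists(\{x\}\cup U)\Gamma$, for clauses $\exists U\,\Gamma$ of $\phi$.

Throughout, the bound variables of clauses are renamed apart from each other and from the free variables under consideration.

We define a relation $\sqsubseteq$ by induction on the nesting depth of negation. A set $\Gamma$ *covers* an atom if it contains it. It covers $\neg\beta$ if it contains some $\neg\alpha$ with $\beta\sqsubseteq\alpha$. Put $\phi\sqsubseteq\psi$ if for every clause $\exists U\,\Gamma$ of $\phi$ there are a clause $\exists V\Delta$ of $\psi$ and a map $h$ from $V$ to variables such that $\Gamma$ covers every member of $\Delta h$.

Up to a renaming of irrelevant variables there are finitely many maps $h$, so $\sqsubseteq$ is decidable. The next three properties follow by induction on the nesting depth.

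*If $\phi\sqsubseteq\psi$, then $\phi$ implies $\psi$.* Indeed, $\Gamma$ implies each literal that it covers.

*If $\phi\sqsubseteq\psi$ and $\tau$ substitutes variables for variables, then $\phi\tau\sqsubseteq\psi\tau$.* Choose $U$ and $V$ away from $\tau$, and replace $h$ by the restriction of $h\tau$ to $V$.

*The relation $\sqsubseteq$ is a preorder.* For reflexivity, match each clause with itself. For transitivity, let $\Gamma$ cover $\Delta h$ and let $\Delta$ cover $\Theta g$, where $\exists W\Theta$ is a clause of the third formula. By the previous property $\Delta h$ covers $\Theta gh$. By the induction hypothesis $\Gamma$ covers $\Theta gh$. No variable of $V$ occurs in $\Theta$, so the restriction of $gh$ to $W$ is the required map.

From the description of the clauses, $\phi\vee\psi$ is a least upper bound of $\phi$ and $\psi$, and $\phi\wedge\psi$ is a lower bound. It is a greatest one, because maps on disjoint sets of bound variables can be combined. Negation reverses $\sqsubseteq$ by definition. The quantifier $\exists x$ preserves $\sqsubseteq$: extend $h$ by matching the two copies of $x$.

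So the relation $\phi\sim\psi$, defined as $\phi\sqsubseteq\psi\sqsubseteq\phi$, is a congruence, and its classes form a lattice. The two sides of each structural law for distributivity or for $\exists$ have the same clauses, up to unused bound variables. Hence these laws hold and the lattice is distributive. Finally, every distributive lattice satisfies all classical laws. □

The second ingredient is the *weight* $w(\phi)$ of a formula. For an atom it is the number of symbol occurrences. Further,
$$w(\phi\wedge\psi)=w(\phi)+w(\psi),\qquad w(\phi\vee\psi)=\max(w(\phi),w(\psi)),$$
$$w(\exists x\phi)=w(\phi),\qquad w(\neg\phi)=w(\phi)+1+|FV(\phi)|,$$
where $FV(\phi)$ is the set of free variables. The *profile* of $\phi$ consists of $w(\phi)$, $FV(\phi)$ and the set of function and relation symbols in $\phi$, constants included.

Equality of profiles is a congruence, and the structural laws preserve profiles. A tropical law preserves the weight. It also has the same letters on both sides, since a letter occurring on one side only could be given a large value. So tropical laws preserve profiles as well.

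**Lemma 3.** *Given $n$, a finite set $X$ of variables and a finite set $\Sigma$ of symbols, one can compute a finite set $N(n,X,\Sigma)$ of formulas with the following property. Every formula over $\Sigma$ with weight at most $n$ and free variables in $X$ is related by $\equiv$ to a member of $N(n,X,\Sigma)$.*

**Proof.** We use induction on $n$. For $n=0$ take the empty set.

Call a formula a *branch* if it is built from literals by $\wedge$ and $\exists$. The structural laws turn the given formula into a disjunction of branches, each with weight at most $n$ and free variables in $X$.

The weight of a literal is positive and is at least the number of its free variables. So such a branch has at most $n$ literals and, once vacuous quantifiers are deleted, at most $n$ quantifiers outside the literals. Rename the variables of these quantifiers into a fixed set $Y$ of $n$ variables disjoint from $X$.

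Each literal of the branch is now either one of finitely many atoms, or is related by $\equiv$ to some $\neg\alpha$ with $\alpha\in N(n-1,X\cup Y,\Sigma)$. Hence, up to $\equiv$, the branch belongs to a finite computable set. Let $N(n,X,\Sigma)$ contain one disjunction for each non-empty subset of this set. □

**Proof that (ii) implies (iii).** Put $\phi\approx\psi$ if $\phi\sim\psi$ and the two formulas have the same profile. This is a decidable congruence that implies logical equivalence. It contains the instances of the structural laws and of every law that is both classical and tropical.

For $\phi$ with profile $(n,X,\Sigma)$, let
$$C(\phi):=\{\psi\in N(n,X,\Sigma)\mid\psi\approx\phi\}.$$
This finite set is computable and depends only on the $\approx$-class of $\phi$. By Lemma 3 it contains some $\psi_0\equiv\phi$.

Let $M(\phi)(\theta)$ consist of all answers in the outcomes $[\![\psi]\!](\theta)$ with $\psi\in C(\phi)$, together with *error* if every one of these outcomes contains *error*.

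Then $M$ is uniform, and it obeys the required laws because $C(\phi)$ is invariant under them. It has no new errors, since $[\![\psi_0]\!]=[\![\phi]\!]$. Each of its answers is correct for a formula equivalent to $\phi$. If $M(\phi)(\theta)$ has no error, then neither has some $[\![\psi]\!](\theta)$ with $\psi\in C(\phi)$, and the answers of that outcome already give the second soundness condition. So $M$ is an improvement, and Theorem 1 is proved. □

Theorem 1 also has a consequence for negation.

**Corollary 1.** *No computable improvement over $Int$ obeys both $\neg\neg p=p$ and one of the two De Morgan laws.*

**Proof.** From $\neg(p\vee q)=\neg p\wedge\neg q$ we get
$$p\wedge p=\neg\neg p\wedge\neg\neg p=\neg(\neg p\vee\neg p)=p.$$
From $\neg(p\wedge q)=\neg p\vee\neg q$ we get $\neg(p\wedge p)=\neg p$, and so again $p\wedge p=p$. This law is not tropical. □

## 5 The Limit for Denotational Semantics

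The semantics just constructed inspects the whole formula. We now determine what can be achieved compositionally.

Let $\mathbb T$ be the algebra of the four subsets of $\{ok,err\}$, with
$$X\vee Y:=X\cup Y,\qquad X\wedge Y:=\begin{cases}(X\setminus\{ok\})\cup Y&\text{if }ok\in X,\\ X&\text{otherwise.}\end{cases}$$
If $\Omega$ is a sentence whose outcome is always $\{error\}$, then $\mathbb T$ is the algebra formed by the meanings of $\neg\top$, $\top$, $\Omega$ and $\top\vee\Omega$ under $[\![\cdot]\!]$. In particular, it satisfies the quantifier-free structural laws.

**Theorem 2 (Denotational Improvements).** *Consider a language with a relation symbol of positive arity, with finitely many but at least two constants, and with no other function symbols. Some uniform denotational improvement obeys a set $\mathcal E$ of laws if and only if every law in $\mathcal E$ holds in $\mathbb T$.*

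### The Lower Bound

The proof exhibits two formulas that must have the same meaning, although a context tells them apart. In this respect it resembles the anomaly found by Brock and Ackerman [BA81] for dataflow networks.

**Proof of necessity.** Let $a,b$ be two constants, and let $P(z)$ abbreviate $R(z,\dots,z)$ for a relation symbol $R$ of positive arity. Let $\mathcal I$ have the domain $\{\mathbf a,\mathbf b\}$ and empty relations. The constant $b$ denotes $\mathbf b$, and all other constants denote $\mathbf a$. Let $\mathcal I'$ extend $\mathcal I$ by one element $\mathbf c$ such that $P(\mathbf c)$ holds. Put
$$A:=(x=a),\qquad B:=(y=b\vee P(x)),$$
$$K:=\neg(x=b\vee y=b)\wedge\exists z\,P(z),\qquad F:=B\wedge K.$$
Let $M$ be a uniform denotational improvement. Unless stated otherwise, we work over $\mathcal I$.

We first show that, for any number $j\ge0$ of conjuncts $\top$,
$$M(A\wedge\top^j\wedge K)=M(K).\tag{3}$$
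For a state $\theta$ two cases arise.

*Case 1: $x\theta=\mathbf b$ or $y\theta=\mathbf b$.* Then $[\![K]\!](\theta)=\emptyset$. Since $x\theta$ is a variable or an element, $A$ yields no error at $\theta$, and any answer of $A$ again falls under this case. So both formulas fail under $[\![\cdot]\!]$, and by Note 1 also under $M$.

*Case 2: otherwise.* Both formulas are unsatisfiable in $\mathcal I$, so their outcomes under $M$ are contained in $\{error\}$. In $\mathcal I'$, their instances by $\theta$ are satisfied by giving every variable the value $\mathbf a$. So neither fails under $M_{\mathcal I'}$, and by uniformity neither fails under $M_{\mathcal I}$. Both outcomes are therefore $\{error\}$. This proves (3).

Suppose now that $M$ obeys a law $\ell=r$ that is false in $\mathbb T$ under some assignment. The law is classical, and the test "$ok\in X$" is a homomorphism from $\mathbb T$ to the two-element lattice. So the two values differ only in $err$. Say $err$ belongs to the value of $r$ and not to that of $\ell$.

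Let $\theta_0:=\{x/\mathbf a\}$. Under $[\![\cdot]\!]$, the outcomes at $\theta_0$ of
$$F,\qquad\top,\qquad K,\qquad\top\vee K$$
are respectively $\emptyset$, $\{\theta_0\}$, $\{error\}$ and $\{\theta_0,error\}$. Replace each letter of the law by the formula in this list that corresponds to its value. We obtain formulas $\ell'$ and $r'$ with
$$[\![\ell']\!](\theta_0)\subseteq\{\theta_0\},\qquad error\in[\![r']\!](\theta_0).$$
Thus $[\![A\wedge\ell'\wedge F]\!](\varepsilon)=\emptyset$. By Note 1 and the law,
$$M(A\wedge r'\wedge F)(\varepsilon)=\emptyset.$$

Multiply $r'$ out into a disjunction of conjunctions of the formulas $F$, $\top$ and $K$. One of these conjunctions yields *error* at $\theta_0$, so it begins with $\top^j\wedge K$ for some $j\ge0$. Hence
$$A\wedge r'\wedge F\equiv\big((A\wedge\top^j\wedge K)\wedge G\big)\vee\chi$$
for some formula $\chi$ and some non-empty conjunction $G$ of the formulas $F,\top,K$.

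Since $M$ is denotational, (3) shows that $(K\wedge G)\vee\chi$ fails at $\varepsilon$ under $M_{\mathcal I}$. By uniformity it also fails under $M_{\mathcal I'}$. But in $\mathcal I'$ the values $x=\mathbf c$ and $y=\mathbf a$ satisfy $K$ and $B$, and therefore $K\wedge G$. This contradicts soundness. □

For commutativity the restriction on function symbols is not needed.

**Corollary 2.** *In a language with at least two constants and a function or relation symbol of positive arity, no uniform denotational improvement obeys $p\wedge q=q\wedge p$.*

**Proof.** This law is false in $\mathbb T$, since $\emptyset\wedge\{err\}\ne\{err\}\wedge\emptyset$. Repeat the proof above, letting all functions of positive arity have the constant value $\mathbf a$ in $\mathcal I$ and $\mathcal I'$. If no relation symbol of positive arity is available, take $f(z,\dots,z)=b$ for $P(z)$, and make the single exception $f(\mathbf c,\dots,\mathbf c)=\mathbf b$.

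The absence of function symbols was used only in Case 1, to show that $A\wedge\top^j\wedge K$ fails under $M$. This now follows by moving $K$ to the front. □

### The Upper Bound

We give formulas truth values in $\mathbb T$, treating unbound variables as distinct unknown elements. The laws of $\mathbb T$ then hold by construction. The main work is to show that the resulting outcomes compose.

Fix an interpretation of a language as in Theorem 2. Let $D$ be a finite set of elements that contains the values of the constants. A *$D$-state* is a state whose values are variables or members of $D$. Its *instances* are the states $\theta\gamma$ with $\gamma$ a $D$-state. We write $\theta[x:=h]$ for $\theta$ with the value of $x$ changed to $h$.

For a $D$-state $\theta$ define $v(\phi,\theta)=v_D(\phi,\theta)\in\mathbb T$ as follows.

- $v(s=t,\theta)$ is $\{ok\}$ if $s\theta$ and $t\theta$ are identical, and $\emptyset$ otherwise.
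- For any other atom $A$, the value is $\{ok\}$, $\emptyset$ or $\{err\}$ according as $A\theta$ is ground and true, ground and false, or not ground.
- Conjunction and disjunction are evaluated in $\mathbb T$, at the same state.
- $v(\exists x\phi,\theta)$ is the union of the sets $v(\phi,\theta[x:=h])$, where $h$ ranges over $D$ and all variables.
- $v(\neg\phi,\theta)$ is $\emptyset$ if $ok\in v(\phi,\theta)$. It is $\{ok\}$ if $v(\phi,\rho)=\emptyset$ for every instance $\rho$ of $\theta$. Otherwise it is $\{err\}$.

By induction, $v(\phi,\theta)$ depends only on the values of $\theta$ on $FV(\phi)$, up to an injective renaming of the variables among these values. We call this *locality*. It reduces the last two clauses to finitely many cases, so $v$ can be computed uniformly.

An *identification* is an equivalence relation on $D$ and the variables that has finitely many non-trivial pairs and relates no two distinct members of $D$. We also view it as a $D$-state. This state sends each variable to the member of $D$ in its class if there is one, and otherwise to the first variable of the class, in a fixed ordering.

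A valuation of a set of variables is *generic* if it is injective and avoids $D$. Every valuation of finitely many variables is an identification followed by a generic valuation.

**Lemma 4.**

1. *If $ok\in v(\phi,\theta)$, then $ok\in v(\phi,\rho)$ for every instance $\rho$ of $\theta$.*
2. *If $ok\in v(\phi,\theta)$, then $\mathcal I\models\phi\theta$.*
3. *If $v(\phi,\theta)=\emptyset$, then $\phi\theta$ is false under every generic valuation of its free variables.*

**Proof.** We use simultaneous induction on $\phi$. Atoms, conjunctions and disjunctions are immediate.

*The formula is $\exists x\phi$.* Item 1 follows from $(\theta[x:=h])\gamma=(\theta\gamma)[x:=h\gamma]$, and item 2 is clear. For item 3, fix a generic valuation and a candidate witness. The witness is a member of $D$, or the value of a free variable of $(\exists x\phi)\theta$, or neither. Take for $h$ that member, that variable, or a new variable, and apply the induction hypothesis.

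*The formula is $\neg\phi$.* Item 1 holds because an instance of an instance is an instance. For item 2, factor a valuation into an identification $\gamma$ and a generic valuation, and apply item 3 to $\phi$ and $\theta\gamma$. Item 3 follows from item 2 for $\phi$. □

Next we compare $v$ with $[\![\cdot]\!]$. For a finite set $X$ of variables, call a $D$-state an *$X$-instance* of $\theta$ if it agrees on $X$ with an instance of $\theta$.

**Lemma 5.** *Let $\theta$ be a $D$-state, let $FV(\phi)\subseteq X$, and let fresh variables be chosen outside $X$.*

1. *Every answer $\eta\in[\![\phi]\!](\theta)$ is an $X$-instance of $\theta$, and $ok\in v(\phi,\eta)$.*
2. *Suppose that $error\notin[\![\phi]\!](\theta)$. If $\rho$ is an $X$-instance of $\theta$ and $v(\phi,\rho)\ne\emptyset$, then $v(\phi,\rho)=\{ok\}$ and $\rho$ is an $X$-instance of an answer in $[\![\phi]\!](\theta)$.*

**Proof.** We use simultaneous induction on $\phi$.

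*The formula is an atom.* There are no compound terms. So for an equation, $[\![\cdot]\!]$ composes $\theta$ with a most general unifier if there is one, and fails otherwise. This gives both items. Any other atom yields *error* unless it is ground under $\theta$, and then it has the same value at all $X$-instances.

*The formula is $\phi_1\vee\phi_2$.* Both items are immediate.

*The formula is $\phi_1\wedge\phi_2$.* Item 1 follows from the induction hypothesis, locality and Lemma 4(1). In item 2 we have $v(\phi_1,\rho)\ne\emptyset$. So this value is $\{ok\}$, and $\rho$ is an $X$-instance of some $\eta\in[\![\phi_1]\!](\theta)$. Then $v(\phi_1\wedge\phi_2,\rho)=v(\phi_2,\rho)$, and we apply the induction hypothesis to $\phi_2$ and $\eta$.

*The formula is $\neg\phi_1$.* If $[\![\phi_1]\!](\theta)=\emptyset$, then by item 2, $\phi_1$ has the value $\emptyset$ at all $X$-instances of $\theta$. So $\neg\phi_1$ has the value $\{ok\}$ at all of them. If $\theta\in[\![\phi_1]\!](\theta)$, then by item 1 and Lemma 4(1), $\neg\phi_1$ has the value $\emptyset$ at all of them. In the remaining case the outcome is $\{error\}$ and nothing is claimed.

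*The formula is $\exists y\,\phi_1$, with $y$ fresh.* If $\rho$ is an $X$-instance of $\theta$, then each $\rho[y:=h]$ is an $(X\cup\{y\})$-instance of $\theta$. Both items follow from the induction hypothesis for $\phi_1$ and $X\cup\{y\}$, since removing the binding of $y$ changes no value on $X$. □

**Proof of sufficiency in Theorem 2.** Given $\theta$, let $D$ consist of the elements occurring in $\theta$ and the values of the constants. Define $M(\phi)(\theta)$ to contain

- the states $\theta\gamma$, where $\gamma$ is minimal under inclusion among the identifications with $ok\in v(\phi,\theta\gamma)$, and
- *error*, if $err\in v(\phi,\rho)$ for some instance $\rho$ of $\theta$.

By locality, the non-trivial pairs of a minimal identification involve only $D$ and the free variables of $\phi\theta$. So the outcomes are finite and $M$ is uniform.

*Laws.* The function $v_D(\phi,\cdot)$ is defined from the corresponding functions for the constituents of $\phi$. Conjunction and disjunction act pointwise in $\mathbb T$, and the quantifier acts as a non-empty union. So $M$ obeys the structural laws and all laws of $\mathbb T$.

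*No new errors.* This is Lemma 5(2).

*Soundness.* The answers are correct by Lemma 4(2). Suppose that there is no error and that a valuation satisfies $\phi\theta$. Factor it into an identification $\gamma$ and a generic valuation. By Lemma 4(3), $v(\phi,\theta\gamma)\ne\emptyset$, so this value is $\{ok\}$. Therefore $\gamma$ includes a minimal identification $\gamma_0$ that yields an answer, and the valuation satisfies $\langle\gamma_0\rangle$.

*$M$ is denotational.* For a set $Y$ of $D$-states, let $\overline Y$ be its complement and ${\uparrow}Y$ the set of $D$-states that have an instance in $Y$. Put
$$Ok_D(\phi):=\{\theta\mid ok\in v_D(\phi,\theta)\},\qquad Err_D(\phi):={\uparrow}\{\theta\mid err\in v_D(\phi,\theta)\}.$$
By definition, these sets, taken for all $D$, determine $M(\phi)$.

Conversely, suppose that $M(\phi)=M(\psi)$, and let $\theta$ be a $D$-state. Extend it to $\theta'$ by binding new variables, free in neither formula, to all members of $D$. By locality,
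$$\theta\in Ok_D(\phi)\ \text{ iff }\ \theta'\in M(\phi)(\theta'),\qquad \theta\in Err_D(\phi)\ \text{ iff }\ error\in M(\phi)(\theta'),$$
and likewise for $\psi$. So $\phi$ and $\psi$ have the same sets $Ok_D$ and $Err_D$.

It remains to express these sets for a compound formula through those of its constituents. Omitting $D$, we have
$$\begin{aligned}
Ok(\phi\vee\psi)&=Ok(\phi)\cup Ok(\psi), & Err(\phi\vee\psi)&=Err(\phi)\cup Err(\psi),\\
Ok(\phi\wedge\psi)&=Ok(\phi)\cap Ok(\psi), & Err(\phi\wedge\psi)&=Err(\phi)\cup{\uparrow}\big(Ok(\phi)\cap Err(\psi)\big),\\
Ok(\neg\phi)&=\overline{{\uparrow}Ok(\phi)\cup Err(\phi)}, & Err(\neg\phi)&={\uparrow}\,\overline{Ok(\phi)\cup Ok(\neg\phi)}.
\end{aligned}$$
The equation for $Err(\phi\wedge\psi)$ uses Lemma 4(1). The others restate the definition of $v$.

Finally, $\theta\in Ok(\exists x\phi)$ iff $\theta[x:=h]\in Ok(\phi)$ for some $h$, and the same holds for $Err$. For $Err$, the "if" direction follows from $(\theta[x:=h])\gamma=(\theta\gamma)[x:=h\gamma]$. For the "only if" direction, take for $h$ a new variable, which can be instantiated independently of the others. □

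## 6 Conclusions and Future Work

We determined which laws of conjunction and disjunction can be added to Apt's semantics while keeping its soundness and its structural laws, and without creating new errors. For computable semantics over the integers they are the classical laws of the max-plus algebra. For uniform denotational semantics over the relational languages of Theorem 2 they are the laws of $\mathbb T$.

Apt's semantics is uniform and denotational for all languages. Any improvement that retains both properties for all languages is subject to both bounds. In particular, its conjunction can be neither commutative nor idempotent. By Corollary 2, a uniform compositional improvement with a commutative conjunction needs richer meanings than sets of substitutions and *error*.

Three questions remain open. First, we have not determined which of the laws that pass both tests can be obeyed by a uniform denotational improvement in the presence of function symbols. Second, for laws with negation we have only Corollary 1. Third, the semantics of Section 4 enumerates a very large set of formulas, and it would be useful to know the least cost of obeying all classical tropical laws.
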